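# Exact Sup-Norm Minimax Risk in White Noise on the Sphere: A Short Proof for Hölder Exponents up to One

Claude

*Autonomous unpublished manuscript*

Proposed running head: Sup-Norm Risk on the Sphere

**Abstract**

A Hölder function of exponent $0<\beta\le 1$ on the unit sphere is observed in Gaussian white noise. A short proof is given of the theorem of Klemelä (1999), which determines the exact asymptotic minimax risk for bounded, continuous, nondecreasing losses of the uniform error. The theorem follows from two elementary inequalities that hold at every noise level. Both depend only on a packing number and on the same Gaussian tail probability. The minimax constant is the point where the product of these two quantities passes from infinity to zero.

**Key Words:** exact minimax constant, Gaussian white noise, Hölder class, packing number, spherical data, uniform norm.

## 1 Introduction

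Write $S_d$, $d\ge1$, for the unit sphere of $\mathbf R^{d+1}$, $\mu$ for its surface measure, and $\delta(x,y)=\arccos(x'y)$ for its geodesic distance. The data are

$$dX(x)=f(x)\,d\mu(x)+\epsilon\,dW(x),\qquad x\in S_d,$$

where $\epsilon>0$ and $W$ is Gaussian white noise. That is, the integrals $\int h\,dW$, $h\in L_2(\mu)$, are jointly normal and centred, and their covariances are the inner products in $L_2(\mu)$. The law of the data is denoted by $P_f$. The signal lies in

$$\Lambda=\Lambda(\beta,L)=\{f:S_d\to\mathbf R \;:\; |f(x)-f(y)|\le L\delta(x,y)^\beta \text{ for all } x,y\},$$

where $0<\beta\le1$ and $L>0$. For a loss function $w$ on $[0,\infty)$ and $\epsilon<1$, put

$$r_\epsilon=\inf_{\hat f}\sup_{f\in\Lambda}E_f\,w\big(\psi_\epsilon^{-1}\|\hat f-f\|_\infty\big),\qquad \psi_\epsilon=(\epsilon^2\log\epsilon^{-2})^{\beta/(2\beta+d)},$$

the infimum being over all estimators. Our aim is to prove the main theorem of Klemelä (1999). It was stated there for $\beta<1$, and the case $\beta=1$ needs no extra work.

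**Theorem 1** *Let $d\ge 1$, $0<\beta\le1$ and $L>0$, and let $w$ be bounded, continuous and nondecreasing with $w(0)=0$. Put $K_{\kappa,\eta}(x)=(1-(\kappa\delta(x,\eta))^\beta)_+$ for $\kappa>0$, $\eta\in S_d$, and*

$$A_{\beta,d}=\lim_{\kappa\to\infty}\|\kappa^{d/2}K_{\kappa,\eta}\|_2^{-2\beta/(2\beta+d)},\qquad C_0=L^{d/(2\beta+d)}A_{\beta,d}\left(\frac{2d}{2\beta+d}\right)^{\beta/(2\beta+d)}.$$

*Then $r_\epsilon\to w(C_0)$ as $\epsilon\to0$.*

To evaluate the constant, let $\omega=2\pi^{d/2}/\Gamma(d/2)$. Polar coordinates around $\eta$ give, as $\kappa\to\infty$,

$$\kappa^d\|K_{\kappa,\eta}\|_2^2=\omega\int_0^1(1-u^\beta)^2\big(\kappa\sin(u/\kappa)\big)^{d-1}du\;\longrightarrow\; B:=\frac{2\omega\beta^2}{d(\beta+d)(2\beta+d)}. \tag{1}$$

Hence $A_{\beta,d}=B^{-\beta/(2\beta+d)}$ and

$$C_0=L^{d/(2\beta+d)}\left(\frac{d^2(\beta+d)}{\omega\beta^2}\right)^{\beta/(2\beta+d)}.$$

The first theorem of this kind is due to Korostelev (1993), for regression on an interval. Donoho (1994) treated white noise and higher smoothness by means of optimal recovery. Korostelev and Nussbaum (1999) considered densities, and Bertin (2004) anisotropic classes on the cube. Bubenik, Carlsson, Kim and Luo (2010) adapted Klemelä's argument to regression on compact manifolds.

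We deduce Theorem 1 from a statement that involves no limits. Since $\beta\le1$,

$$\rho(x,y)=L\delta(x,y)^\beta$$

is a metric, and $\Lambda$ consists of the functions that are 1-Lipschitz for $\rho$. Call a set *$t$-separated* if its points have mutual $\rho$-distances at least $t$. Let $N(t)$ be the largest size of such a set, which is finite by compactness. For a height $a>0$, define

$$g_\eta(x)=(a-\rho(x,\eta))_+,\qquad s=\|g_\eta\|_2/\epsilon,\qquad p=\int_s^\infty\varphi(z)\,dz, \tag{2}$$

where $\varphi$ is the standard normal density. The cone $g_\eta$ belongs to $\Lambda$. By rotation invariance, $s$ and $p$ do not depend on $\eta$.

**Theorem 2** *Let $0<\beta\le1$ and $L,\epsilon,a,t>0$, and define $p$ by (2).*

*(i) There is an estimator $\hat f$ such that*

$$\sup_{f\in\Lambda}P_f\big(\|\hat f-f\|_\infty>a+t\big)\le 2N(t)\,p.$$

*(ii) Every estimator $\hat f$ satisfies*

$$\inf_{f\in\Lambda}P_f\big(\|\hat f-f\|_\infty<a\big)\le(1-p)^{N(4a)}\le e^{-N(4a)\,p}.$$

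The two constructions used below are a kernel estimator evaluated on a grid and a family of signed cones. They come from Korostelev (1993), Donoho (1994) and Klemelä (1999). The simplification lies in their analysis, which dispenses with four steps of the proofs of Klemelä and of Bubenik et al.

- The bias and the variance are not evaluated asymptotically. An exact cancellation handles them together, so that (1) is the only kernel integral to be computed.
- There is no reduction to a complete class of estimators and no appeal to Korostelev's lemma on bounded normal means, which those proofs use without proving it. One Gaussian integral replaces both.
- No asymptotically equidistant points are needed. Any largest separated set will do.
- The constant is not checked separately for the two bounds. A single limit serves for both.

The cancellation is a form of the optimal recovery identity in Donoho (1994), obtained here directly on the sphere without rescaling. The same extremal property of the cone is used for testing by Dümbgen and Spokoiny (2001) and Datta and Sen (2018). The Gaussian integral expresses the classical fact that maximum likelihood is the best way to choose among equally likely hypotheses.

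Sections 2 and 3 prove the two parts of Theorem 2, and Section 4 derives Theorem 1. The Appendix recalls the standard volume estimate for $N(t)$. Klemelä's second result, an application of Pinsker's theorem to the $L_2$-loss, is independent of Theorem 1 and is not treated here.

## 2 The Upper Bound

We prove Theorem 2(i). Estimate $f(\eta)$ by the weighted mean

$$Y_\eta=\frac{\int g_\eta\,dX}{\int g_\eta\,d\mu}.$$

**Lemma 3** *For all $f\in\Lambda$ and $\eta\in S_d$, we have $P_f(|Y_\eta-f(\eta)|>a)\le2p$.*

*Proof.* Write $g=g_\eta$ and $Z=\int g\,dW/\|g\|_2$, which is standard normal. Wherever $g>0$, we have $|f-f(\eta)|\le\rho(\cdot,\eta)=a-g$. Therefore

$$
\begin{aligned}
|Y_\eta-f(\eta)|\int g\,d\mu&=\left|\int g\,(f-f(\eta))\,d\mu+\epsilon\|g\|_2Z\right|\\
&\le\int g\,(a-g)\,d\mu+\epsilon\|g\|_2|Z|\\
&=a\int g\,d\mu+\epsilon\|g\|_2\,(|Z|-s).
\end{aligned}
$$

So the error can exceed $a$ only if $|Z|>s$. □

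Take a $t$-separated set $\eta_1,\dots,\eta_{N(t)}$. By maximality, every $x\in S_d$ satisfies $\rho(x,\eta_i)<t$ for some $i$. Put $\hat f(x)=Y_{\eta_i}$ for the first such $i$. Then, for $f\in\Lambda$,

$$\|\hat f-f\|_\infty\le t+\max_i|Y_{\eta_i}-f(\eta_i)|,$$

and Lemma 3 with the union bound proves (i). □

## 3 The Lower Bound

We prove Theorem 2(ii). Take a $4a$-separated set $\eta_1,\dots,\eta_N$ with $N=N(4a)$, and write $g_i=g_{\eta_i}$. These cones have disjoint supports. Put

$$f_\theta=\sum_{i=1}^N\theta_ig_i,\qquad\theta\in\{-1,1\}^N.$$

Each $f_\theta$ belongs to $\Lambda$. Indeed, if $x$ and $y$ lie in the supports of two different cones, then $\rho(x,y)\ge2a\ge|f_\theta(x)-f_\theta(y)|$. Otherwise $f_\theta$ agrees at both points with a single function $\theta_ig_i\in\Lambda$.

The Cameron–Martin formula for the likelihood states that, for $f\in L_2(\mu)$,

$$\frac{dP_f}{dP_0}=\exp\left(\epsilon^{-2}\int f\,dX-\tfrac12\epsilon^{-2}\|f\|_2^2\right).$$

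The variables $Z_i=\int g_i\,dX/(\epsilon\|g_i\|_2)$ are independent and standard normal under $P_0$, and

$$\frac{dP_{f_\theta}}{dP_0}=\prod_{i=1}^Ne^{s\theta_iZ_i-s^2/2}\le\prod_{i=1}^Ne^{s|Z_i|-s^2/2}.$$

For any estimator $\hat f$, the events $D_\theta=\{\|\hat f-f_\theta\|_\infty<a\}$ are disjoint, because $f_\theta(\eta_i)=a\theta_i$. Hence

$$\sum_\theta P_{f_\theta}(D_\theta)\le E_0\prod_{i=1}^Ne^{s|Z_i|-s^2/2}=\left(2\int_0^\infty\varphi(z-s)\,dz\right)^N=2^N(1-p)^N.$$

At least one of the $2^N$ terms on the left is at most $(1-p)^N$, which proves (ii). □

*Remark.* Klemelä (1999) requires only that the supports be disjoint. For $\beta<1$ this does not ensure $f_\theta\in\Lambda$. Two nearly touching cones of opposite signs have peaks that differ by $2a$, while their centres are at $\rho$-distance close to $2^\beta a$. The wider spacing used above repairs this without affecting the constant.

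## 4 The Exact Constant

We prove Theorem 1. Put $q=d/\beta$ and $\lambda=\frac{q}{2+q}\log\epsilon^{-2}$. The definitions of $\psi_\epsilon$ and $C_0$ then read

$$\psi_\epsilon^{2+q}=\epsilon^2\log\epsilon^{-2},\qquad C_0^{2+q}=\frac{L^q}{B}\cdot\frac{2q}{2+q}.$$

Fix $C,b>0$, take $a=C\psi_\epsilon$, and let $\epsilon\to0$. We have $g_\eta=aK_{\kappa,\eta}$ with $\kappa=(L/a)^{1/\beta}$, so (1) gives

$$\frac{s^2}{2}\sim\frac{B\,a^{2+q}}{2L^q\epsilon^2}=\left(\frac C{C_0}\right)^{2+q}\lambda.$$

Since $\varphi(s+1)\le p\le e^{-s^2/2}$, we have $\log p\sim-s^2/2$. By Lemma 4 in the Appendix, $\log N(b\psi_\epsilon)\sim q\log\psi_\epsilon^{-1}\sim\lambda$. Consequently

$$\frac1\lambda\log\big(N(b\psi_\epsilon)\,p\big)\longrightarrow1-\left(\frac C{C_0}\right)^{2+q}. \tag{3}$$

Thus, whatever $b$ is, $N(b\psi_\epsilon)\,p$ tends to $0$ if $C>C_0$ and to $\infty$ if $C<C_0$.

For $C>C_0$, Theorem 2(i) with $t=b\psi_\epsilon$ yields

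$$r_\epsilon\le w(C+b)+2N(b\psi_\epsilon)\,p\,\sup w\longrightarrow w(C+b).$$

For $C<C_0$, Theorem 2(ii) and (3) with $b=4C$ yield

$$r_\epsilon\ge w(C)\left(1-e^{-N(4C\psi_\epsilon)\,p}\right)\longrightarrow w(C).$$

Let $C\downarrow C_0$ and $b\downarrow0$ in the first bound, and $C\uparrow C_0$ in the second. As $w$ is continuous, $r_\epsilon\to w(C_0)$. □

## Appendix

The following classical volume comparison is included for completeness.

**Lemma 4** *As $t\to0$, $\log N(t)=(d/\beta)\log t^{-1}+O(1)$.*

*Proof.* For small $t$, an open $\rho$-ball of radius $t$ has measure

$$v(t)=\omega\int_0^{(t/L)^{1/\beta}}\sin^{d-1}u\,du\sim\frac\omega d\left(\frac tL\right)^{d/\beta}.$$

Around the points of a largest $t$-separated set, the open balls of radius $t/2$ are disjoint, and those of radius $t$ cover $S_d$. Hence $N(t)\,v(t/2)\le\mu(S_d)\le N(t)\,v(t)$. Taking logarithms finishes the proof. □
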